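# A User-Optimal Per-Server Fair Allocation for Heterogeneous Servers with Positive Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Per-Server Dominant Share Fairness (PS-DSF) shares several types of resources over heterogeneous servers with placement constraints. Khamse-Ashari et al. embedded it in a family of games among the servers, called αPF-VDS, whose equilibria accumulate at PS-DSF allocations as $\alpha\to\infty$. A cluster can have many PS-DSF allocations, and we ask which of them this limit selects. We answer the question when every task needs a positive amount of every resource. In that case some PS-DSF allocation is best for all users at once, and the task totals of all αPF-VDS equilibria converge to its totals. This allocation never harms a user when a server is added or another user leaves. We reduce its exact computation, in polynomial time, to finding one approximate fixed point of a max-norm contraction. The polynomial-time contraction algorithm announced in 2026 therefore applies to it. Conversely, approximating any PS-DSF allocation within 6% decides mean-payoff games, even with two resources and two task types. If zero demands are allowed, a best PS-DSF allocation need not exist.

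## 1 Introduction

A computing cluster has to divide CPU, memory and other resources among users who need them in different proportions. Its servers differ in capacity, and a user may be allowed to run on only some of them. For a single server, Dominant Resource Fairness (DRF) [3] gives a widely used rule. Its extensions DRFH [4] and TSF [5] handle several servers by giving each user one cluster-wide score.

PS-DSF [2] instead lets *each server* score the users. A server compares the total number of tasks of a user with the number that the user could run on that server alone. It then applies max-min fairness to these ratios. Khamse-Ashari, Lambadaris, Kesidis, Urgaonkar and Zhao [1] replace max-min fairness by $\alpha$-fairness. This yields a concave game among the servers, whose equilibria are the αPF-VDS allocations. They prove that limits of these allocations along sequences $\alpha\to\infty$ satisfy PS-DSF.

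In classical bandwidth sharing such a statement identifies the limit, because the max-min fair rates are unique [6]. Here it does not. With $M$ resource types, two PS-DSF allocations of one cluster can differ by a factor close to $M$ for every user. We therefore ask: *which PS-DSF allocation does αPF-VDS approach, and can it be computed?*

### 1.1 Contributions

The following results assume that all demands are positive. User weights and placement constraints are arbitrary.

- There is a *user-optimal* PS-DSF allocation. It gives every user at least as many tasks as any other PS-DSF allocation does, and at most $M$ times as many. It is monotone in the sets of users and servers (Sections 3.1 and 3.3).
- The limit $\alpha\to\infty$ selects its task totals, whichever equilibrium is chosen for each $\alpha$. With $N$ equally weighted users and any $\alpha\ge1$, each user already gets at least $N^{-1/\alpha}$ of its user-optimal total (Section 3.2).
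- For rational data, computing it exactly reduces in polynomial time to one max-norm contraction problem (Section 4). Recent preprints solve that problem in quasi-polynomial time [12] and in polynomial time [13].
- Mean-payoff games embed in clusters with two resources and two task types. As a consequence, no rule can choose a PS-DSF allocation continuously in the capacities (Section 5).

### 1.2 Related Work

**Per-server fairness.** If every server has a common bottleneck resource, or if servers are time-shared, PS-DSF coincides with proportional fairness [1, Theorems 4 and 5]. It is then the solution of a convex program, and no selection question arises. Kesidis et al. [8] prove uniqueness for a related criterion when users who share a server have identical demands. For the general case, [2] proposes an iterative procedure and leaves its convergence open. The descent method of [1] concerns finite $\alpha$ and has no running-time bound. We know of no earlier selection theorem or subexponential algorithm for PS-DSF with general positive demands. On one server, $\alpha$-fairness for dominant shares was studied in [7].

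**Equilibria preferred by one side.** Stable matchings [9] and assignment games [10] have outcomes that are best for all agents on one side of the market. Our Lemma 2 borrows from that literature the idea of letting each agent keep the better of two outcomes.

**Contractions and games.** Chen, Li and Yannakakis [11] showed that max-norm contractions can be solved with polynomially many queries. The time bounds of [12] and [13] followed in 2026. Only Corollary 2 depends on these two preprints. The link between mean-payoff games [14] and min-max inequalities is classical; see [15]. A quasi-polynomial algorithm for these games appeared only in 2026 [16].

## 2 Model and background work

There is a set $\mathcal K$ of $K$ servers, a set of $N$ users, and $M$ resource types. Server $i$ has $c_{i,r}>0$ units of resource $r$ and a nonempty set $\mathcal N_i$ of eligible users. Every user is eligible somewhere. User $n$ has weight $\phi_n>0$ and needs $d_{n,r}$ units of resource $r$ per task. Put $\Phi=\sum_n\phi_n$.

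An allocation $\mathbf x$ gives $x_{n,i}\ge0$ tasks to user $n$ on server $i$. It is *feasible* if $x_{n,i}=0$ for $n\notin\mathcal N_i$ and $\sum_nx_{n,i}d_{n,r}\le c_{i,r}$ for all $i,r$. A server is *saturated* if at least one of its capacity constraints is tight. The *total* of user $n$ is $x_n=\sum_ix_{n,i}$.

**Assumption 1.** $d_{n,r}>0$ for all $n$ and $r$.

This assumption also appears in [2, Lemma 1] and [1, Section 6.2]. It is in force everywhere except in Example 2.

### 2.1 PS-DSF and αPF-VDS

For $n\in\mathcal N_i$ define
$$\gamma_{n,i}=\min_r\frac{c_{i,r}}{d_{n,r}},\qquad \tilde s_{n,i}=\frac{x_n}{\phi_n\gamma_{n,i}}.$$
The second quantity is the weighted *virtual dominant share* (VDS) of user $n$ at server $i$. From now on, pairs $(n,i)$ range over eligible pairs.

**Definition 1** ([1], [2]). A feasible $\mathbf x$ satisfies *PS-DSF* if, for every user $n$ and every feasible $\mathbf y$ with $y_n>x_n$, there are $m$ and $i$ with $y_{m,i}<x_{m,i}$ and $\tilde s_{m,i}\le\tilde s_{n,i}$. The shares are evaluated at $\mathbf x$.

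**Definition 2** ([1]). A feasible $\mathbf x$ with positive totals satisfies *αPF-VDS* if, for every feasible $\mathbf y$ and every server $i$,
$$\sum_{n\in\mathcal N_i}\frac{y_{n,i}-x_{n,i}}{\gamma_{n,i}\,\tilde s_{n,i}^{\,\alpha}}\le0.\tag{1}$$

Such allocations exist, and they are the Nash equilibria of the game among the servers [1, Section 3].

### 2.2 PS-DSF does not determine the totals

**Example 1.** Take $M$ servers with unit capacities and $M$ users of weight one, eligible everywhere. User $n$ demands $1$ unit of resource $n$ and $\eta\in(0,1)$ units of every other resource. If each user has a server to itself, all totals are $1$. If all users share all servers equally, the totals can be raised to $M/(1+(M-1)\eta)$. In both cases all shares are equal and all servers are saturated, so both allocations satisfy PS-DSF. The ratio of the totals tends to $M$ as $\eta\to0$.

## 3 A user-optimal allocation

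### 3.1 Server levels

**Definition 3.** Let $\mathbf x$ be feasible and let $\mathbf L\in\mathbb R_{\ge0}^K$ be a vector of *levels*. The pair $(\mathbf x,\mathbf L)$ is *admissible* if $\tilde s_{n,i}\ge L_i$ for all $(n,i)$, with equality whenever $x_{n,i}>0$.

In an admissible pair, the levels determine the totals:
$$x_n=\phi_n\max_i\gamma_{n,i}L_i.\tag{2}$$

For a set $E$ of eligible pairs, let $P(E)$ be the set of $(\mathbf x,\mathbf L)$ such that $\mathbf x$ is feasible, $\mathbf L\ge0$, and
$$x_n\ge\phi_n\gamma_{n,i}L_i\ \text{ for all }(n,i),\qquad x_n=\phi_n\gamma_{n,i}L_i\ \text{ on }E,\qquad x_{n,i}=0\ \text{ off }E.\tag{3}$$
Each $P(E)$ is a bounded polytope containing $0$. Their union is the set of admissible pairs.

The next lemma is the positive-demand case of [2, Theorem 1].

**Lemma 1.** *An allocation $\mathbf x$ satisfies PS-DSF if and only if it saturates every server and $(\mathbf x,\mathbf L)$ is admissible for some $\mathbf L$. In that case $L_i=\min_n\tilde s_{n,i}>0$.*

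*Proof.* Let $\mathbf x$ satisfy PS-DSF. An unsaturated server could add tasks at no one's expense, so all servers are saturated. Suppose that $x_{m,i}>0$ and $\tilde s_{n,i}<\tilde s_{m,i}$. Decreasing $x_{m,i}$ frees some of every resource, which allows $x_{n,i}$ to increase. This violates Definition 1. Hence $L_i=\min_n\tilde s_{n,i}$ gives an admissible pair.

Conversely, let the two conditions hold, and let $\mathbf y$ be feasible with $y_n>x_n$. Then $y_{n,i}>x_{n,i}$ for some $i$. User $n$ needs an exhausted resource of server $i$, so $y_{m,i}<x_{m,i}$ for some $m$. For this user, $\tilde s_{m,i}=L_i\le\tilde s_{n,i}$. The last claim holds because a saturated server hosts some user. ∎

Dropping the saturation requirement allows two allocations to be merged.

**Lemma 2.** *If $(\mathbf x,\mathbf L)$ and $(\mathbf x',\mathbf L')$ are admissible, then some admissible pair has levels $\max(L_i,L_i')$.*

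*Proof.* Users with $x_n\ge x'_n$ keep their tasks from $\mathbf x$, and the other users keep their tasks from $\mathbf x'$. If a user of the first group runs on server $i$, then
$$\phi_n\gamma_{n,i}L_i=x_n\ge x'_n\ge\phi_n\gamma_{n,i}L_i',$$
so $L_i\ge L_i'$. In the same way, a user of the second group runs only on servers with $L_i'>L_i$. No server hosts both groups, so the new allocation is feasible. Its totals are $\max(x_n,x_n')$, and the conditions of Definition 3 follow. ∎

By compactness, some admissible pair maximizes $\sum_iL_i$. By Lemma 2, its level vector $\mathbf L^*$ satisfies $\mathbf L^*\ge\mathbf L$ for every admissible pair $(\mathbf x,\mathbf L)$. Define
$$x_n^*=\phi_n\max_i\gamma_{n,i}L_i^*.$$
We have $L_i^*\ge1/\Phi$ for all $i$. To see this, give each user $\phi_n\gamma_{n,i}/\Phi$ tasks on one server $i$ that maximizes $\gamma_{n,i}$. The user takes at most a fraction $\phi_n/\Phi$ of each resource there. The allocation is thus admissible with all levels equal to $1/\Phi$.

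**Theorem 1.** *Let Assumption 1 hold.*

*(a) If $(\mathbf x,\mathbf L^*)$ is admissible, then $\mathbf x$ satisfies PS-DSF and has totals $x_n^*$.*

*(b) Every PS-DSF allocation $\mathbf x$ satisfies $x_n^*/M\le x_n\le x_n^*$ for every user $n$.*

The proof is in the appendix. We call a PS-DSF allocation with totals $x_n^*$ *user-optimal*. By Example 1, the factor $M$ cannot be improved.

### 3.2 The limit of αPF-VDS

Each server in the αPF-VDS game optimizes only its own objective. Nevertheless, in the limit the servers reach the PS-DSF totals that all users prefer.

**Theorem 2.** *Let Assumption 1 hold. For each $\alpha\ge1$, let $\mathbf x(\alpha)$ be any αPF-VDS allocation.*

*(a) For every $\alpha\ge1$,*
$$\sum_n\phi_n\left(\frac{x_n^*}{x_n(\alpha)}\right)^{\alpha}\le\Phi.\tag{4}$$
*In particular, $x_n(\alpha)\ge(\phi_n/\Phi)^{1/\alpha}x_n^*$.*

*(b) As $\alpha\to\infty$, $x_n(\alpha)=x_n^*+O(1/\alpha)$, with a constant that depends only on the instance. Every limit point of $\mathbf x(\alpha)$ is a user-optimal PS-DSF allocation.*

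The proof is in the appendix. Inequality (4) also quantifies the trade-off between efficiency and fairness studied in [1]. For $t>1$, the users who get at most $1/t$ of their best PS-DSF total have combined weight at most $t^{-\alpha}\Phi$.

### 3.3 Properties of the user-optimal allocation

**Corollary 1.** *Under Assumption 1, $x_n^*$ does not decrease if another user leaves or has its weight reduced, if a server is added, or if all capacities of one server are multiplied by some $t\ge1$.*

*Proof.* By (2), it suffices to give an admissible pair of the new instance in which user $n$ keeps its total. Start from a user-optimal pair. If user $m$ leaves, delete its tasks and any server left without eligible users. If $\phi_m$ is reduced, reduce the tasks of $m$ in proportion. Give a new server level $0$ and no tasks. If server $i$ is scaled by $t$, keep the allocation and divide $L_i$ by $t$. ∎

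User-optimality is a comparison among PS-DSF allocations only. It does imply that any Pareto optimal PS-DSF allocation has the totals $x_n^*$.

Assumption 1 cannot be dropped.

**Example 2.** Take two servers with capacities $(1,1,1)$ and three users of weight one, eligible everywhere. Their demands are $(1,\frac12,\frac14)$, $(\frac12,1,\frac14)$ and $(0,0,1)$. All $\gamma_{n,i}$ equal $1$.

First let server $j$ run one task of user $j$ and $\frac34$ of a task of user 3. The totals are $(1,1,\frac32)$. Resources $j$ and $3$ are exhausted at server $j$, and any gain there requires a loss for user $j$. That user has the smallest share, so PS-DSF holds.

Next let each server run $\frac23$ of a task of each user. All totals are $\frac43$ and resource 3 is exhausted on both servers, so PS-DSF holds again.

Totals of at least $(\frac43,\frac43,\frac32)$ would need $\frac{13}6>2$ units of resource 3. Hence no PS-DSF allocation is best for all users.

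## 4 Towards an exact algorithm: a fixed-point formulation

We now take all data to be rational.

**Theorem 3.** *Under Assumption 1, one can construct in polynomial time positive rationals $H,\beta,\varepsilon$ and a map $f:[0,H]^K\to[0,H]^K$ with the following properties.*

*(a) $f$ is a $(1-\beta)$-contraction in the max norm, and it can be evaluated exactly at rational points in polynomial time.*

*(b) From any rational $\mathbf v$ with $\|f(\mathbf v)-\mathbf v\|_\infty\le\varepsilon$, an exact user-optimal PS-DSF allocation can be computed in polynomial time.*

We construct $f$ in the next three subsections. The proofs are in the appendix.

### 4.1 Routings and a logarithmic grid

For $\mathbf L>0$, let $B_n(\mathbf L)$ be the set of servers that maximize $\gamma_{n,i}L_i$. A *routing* $\theta$ gives each user $n$ a probability distribution $(\theta_{n,i})_i$ on $B_n$. Define
$$a_{n,i,r}=\frac{\phi_n\gamma_{n,i}d_{n,r}}{c_{i,r}},\qquad \ell_i(\theta)=\max_r\sum_na_{n,i,r}\theta_{n,i}.$$
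Note that $\max_ra_{n,i,r}=\phi_n$. Through $x_{n,i}=\phi_n\gamma_{n,i}L_i\theta_{n,i}$, the admissible pairs with levels $\mathbf L$ correspond to the routings with
$$L_i\,\ell_i(\theta)\le1\quad\text{for all }i.\tag{5}$$
Equality in (5) means that server $i$ is saturated.

Scaling all weights by one factor changes only the levels. In this section and its proofs we take $\Phi=\frac12$, so that $L_i^*\ge2$. Standard size bounds for linear programs [18] give a computable, polynomially bounded integer $b\ge1$ with two properties.

- **(B1)** Every $\gamma_{n,i}$ and every $L_i^*$ is a ratio of positive integers at most $2^b$.
- **(B2)** For every $E$, if the linear constraints "$(\mathbf x,\mathbf L)\in P(E)$ and $\mathbf L\ge\mathbf L^*$" can all be met up to an additive error $2^{-b}$, then they can be met exactly.

For (B1), note that $L_i^*$ is a coordinate of a vertex of some $P(E)$. For (B2), the least possible error is therefore the value of a linear program of polynomial encoding length. It is either zero or at least $2^{-\mathrm{poly}}$.

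Set
$$\delta=\frac{2^{-4b}}{40Kb},\qquad\tau=5Kb\delta=\frac{2^{-4b}}8,\qquad H=\frac b\delta.$$
An integer $k\ge0$ will represent the level $\Lambda(k)$, the value at $\delta k$ of a Taylor polynomial of the exponential function about $0$. A polynomially bounded degree ensures that $\Lambda$ is increasing, $\Lambda\ge1$, and
$$e^{\delta k-\delta}\le\Lambda(k)\le e^{\delta k}\qquad(0\le k\le H).\tag{6}$$

Rounding the numbers $\ln\gamma_{n,i}$ independently could destroy ties, and Section 5 shows that tiny perturbations can change the answer by a constant factor. The following rounding preserves all multiplicative relations. It uses factor refinement [19].

**Lemma 3.** *One can compute in polynomial time integers $g_{n,i}$ with $|\delta g_{n,i}-\ln\gamma_{n,i}|\le2b\delta$ such that, for all integers $z_{n,i}$, the relation $\prod\gamma_{n,i}^{z_{n,i}}=1$ implies $\sum z_{n,i}g_{n,i}=0$.*

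For $\mathbf k\in\mathbb Z_{\ge0}^K$, let $B_n(\mathbf k)$ be the set of servers that maximize $g_{n,i}+k_i$. Routings at $\mathbf k$ are defined using these sets. The *congestion* of server $i$ is $\Lambda(k_i)\ell_i(\theta)$. We call $\mathbf k$ *stable* if some routing has congestion at most $1$ on every server.

**Lemma 4.** *There is a stable $\mathbf k^\circ\in\{1,\dots,H\}^K$ with the following property. If $\mathbf k$ is stable, $\mathbf k^\circ\le\mathbf k\le H\mathbf 1$, and $E=\{(n,i):i\in B_n(\mathbf k)\}$, then $P(E)$ contains a pair with levels $\mathbf L^*$.*

### 4.2 Self-sufficient sets of servers

At a grid point $\mathbf k$, user $n$ *touches* a set $U$ of servers if $B_n(\mathbf k)\cap U\ne\emptyset$. The set $U$ is *self-sufficient* if some routing sends every user who touches $U$ entirely into $U$, and has congestion at most $1$ on $U$.

**Lemma 5.** *At every $\mathbf k$ there is a self-sufficient set $U(\mathbf k)$ that contains all others. It can be computed with $O(K^2)$ linear programs.*

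Lower by one step the level of every server outside this set:
$$F(\mathbf k)=\mathbf k-\mathbf 1_{\mathcal K\setminus U(\mathbf k)}.$$
The fixed points of $F$ are exactly the stable points.

**Lemma 6.** *If $\mathbf k\le\mathbf k'+h\mathbf 1$ for an integer $h\ge0$, then $F(\mathbf k)\le F(\mathbf k')+h\mathbf 1$.*

### 4.3 The contraction

We interpolate $F$ in the manner of the Lovász extension [20], and add a small upward pull:
$$\bar F(\mathbf v)=\int_0^1F(\lfloor\mathbf v+t\mathbf 1\rfloor)\,dt,\qquad f(\mathbf v)=(1-\beta)\max\{\bar F(\mathbf v),0\}+\beta H\mathbf 1.\tag{7}$$
Floors and maxima are taken coordinatewise. We set $\beta=1/(4KH)$ and $\varepsilon=\beta/(4K)$.

**Algorithm I.**

1. Find $\mathbf v$ with $\|f(\mathbf v)-\mathbf v\|_\infty\le\varepsilon$.
2. Among the at most $K+1$ points $\lfloor\mathbf v+t\mathbf 1\rfloor$ with $\frac14\le t<1$, choose a stable point $\mathbf k$.
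3. Put $E=\{(n,i):i\in B_n(\mathbf k)\}$. Maximize $\sum_iL_i$ over $P(E)$, and output $\mathbf x$.

After rescaling, Step 1 is the *max-norm contraction problem*: given evaluation access to a $(1-\beta)$-contraction of $[0,1]^K$, find a point that it moves by at most a prescribed tolerance. Time is measured in terms of $K$ and the bit lengths of $\beta$ and the tolerance. Soleymani and Farina [12] give a quasi-polynomial algorithm for this problem. A polynomial algorithm is given in a preprint of OpenAI, which we cite as reported in [13].

**Corollary 2.** *Under Assumption 1, and with rational data, an exact user-optimal PS-DSF allocation can be computed in quasi-polynomial time given the result of [12], and in polynomial time given the result in [13].*

## 5 Mean-payoff games inside a cluster

One might hope that a simple water-filling rule could replace the contraction solver. We show that any replacement must be able to solve mean-payoff games.

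In such a game, players Max and Min move a token forever along the edges of a finite directed graph with integer weights. The owner of the current vertex chooses the next edge. Max wins from a start vertex if it can keep the lower limit of the average weight nonnegative. Otherwise Min wins. The winner has a positional winning strategy [14].

**Theorem 4.** *From a mean-payoff game and a start vertex, one can construct in polynomial time a cluster with a distinguished user $n$ such that every PS-DSF allocation satisfies*
$$x_n<1/4.9\ \text{ if Max wins},\qquad x_n>1/4.3\ \text{ if Min wins}.$$
*The cluster has two resources, unit weights, and only the demand vectors $(1,\frac1{10})$ and $(\frac1{10},1)$. Each user is eligible for at most two servers. The numbers of users and servers are linear in the number of edges.*

The proof is in the appendix. Since $4.9/4.3>1.06^2$, an estimate of $x_n$ within a factor $1.06$ decides the game.

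**Corollary 3.** *For every even $K$ there are two clusters of the kind in Theorem 4, on a ring of $K$ servers, that differ only in one capacity and by an arbitrarily small amount. At every server there is a user whose PS-DSF totals in the two clusters differ by a factor above $1.13$. No choice of a PS-DSF allocation has totals that are continuous in the capacities.*

This also limits distributed implementations. Suppose that servers start with local data and exchange messages only when they have a user in common. Then they need $\Omega(K)$ rounds on the ring to estimate PS-DSF totals within a factor $1.06$, because the farthest server must learn of the changed capacity.

## 6 Conclusion

For positive demands, PS-DSF has a canonical vector of task totals. It is the best PS-DSF outcome for every user, it is the limit of αPF-VDS, and it is monotone in the users and servers. An allocation with these totals can be recovered exactly from one contraction problem. With zero demands a best outcome need not exist, and we leave open what the limit of αPF-VDS selects in that case.

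## References

[1] J. Khamse-Ashari, I. Lambadaris, G. Kesidis, B. Urgaonkar, and Y. Zhao, "An efficient and fair multi-resource allocation mechanism for heterogeneous servers," *IEEE TPDS*, 2018. arXiv:1712.10114.

[2] J. Khamse-Ashari, I. Lambadaris, G. Kesidis, B. Urgaonkar, and Y. Zhao, "Per-server dominant-share fairness (PS-DSF): A multi-resource fair allocation mechanism for heterogeneous servers," in *Proc. ICC*, 2017. arXiv:1611.00404.

[3] A. Ghodsi, M. Zaharia, B. Hindman, A. Konwinski, S. Shenker, and I. Stoica, "Dominant resource fairness: Fair allocation of multiple resource types," in *Proc. NSDI*, 2011.

[4] W. Wang, B. Liang, and B. Li, "Multi-resource fair allocation in heterogeneous cloud computing systems," *IEEE TPDS*, vol. 26, 2015.

[5] W. Wang, B. Li, B. Liang, and J. Li, "Multi-resource fair sharing for datacenter jobs with placement constraints," in *Proc. SC*, 2016.

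[6] J. Mo and J. Walrand, "Fair end-to-end window-based congestion control," *IEEE/ACM Trans. Networking*, vol. 8, 2000.

[7] C. Joe-Wong, S. Sen, T. Lan, and M. Chiang, "Multi-resource allocation: Fairness-efficiency tradeoffs in a unifying framework," *IEEE/ACM Trans. Networking*, vol. 21, 2013.

[8] G. Kesidis, Y. Shan, A. Jain, B. Urgaonkar, J. Khamse-Ashari, and I. Lambadaris, "Scheduling distributed resources in heterogeneous private clouds," arXiv:1705.06102.

[9] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

[10] L. S. Shapley and M. Shubik, "The assignment game I: The core," *Int. J. Game Theory*, vol. 1, 1971.

[11] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proc. STOC*, 2024.

[12] A. Soleymani and G. Farina, "A quasipolynomial algorithm for $\ell_\infty$ contractions," arXiv:2610.30122, 2026.

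[13] OpenAI, preprint on a polynomial-time algorithm for max-norm contractions, 2026, as reported in Section 3.6 of "Polynomially many queries suffice for black-box nested fixpoint evaluation," arXiv:2612.42286.

[14] A. Ehrenfeucht and J. Mycielski, "Positional strategies for mean payoff games," *Int. J. Game Theory*, vol. 8, 1979.

[15] M. Akian, S. Gaubert, and A. Guterman, "Tropical polyhedra are equivalent to mean payoff games," *Int. J. Algebra Comput.*, vol. 22, 2012.

[16] OpenAI, "Deterministic quasipolynomial-time mean-payoff games," preprint, github.com/openai/math, Sept. 2026.

[17] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

[18] A. Schrijver, *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] E. Bach, J. Driscoll, and J. Shallit, "Factor refinement," *J. Algorithms*, vol. 15, 1993.

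[20] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[21] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. AMS*, vol. 78, 1980.

## Appendix

**Proof of Theorem 1.** (a) The totals are given by (2). By Lemma 1, it remains to prove saturation.

Let $X$ be the convex set of allocations that are admissible with levels $\mathbf L^*$. Let $U$ be the set of servers left unsaturated by at least one member of $X$, and suppose that $U\neq\emptyset$. By averaging, some $\mathbf x\in X$ leaves all of $U$ unsaturated.

Let $A$ be the set of users with $B_n(\mathbf L^*)\cap U\neq\emptyset$. Suppose that some $n\in A$ has tasks on a server $j\notin U$. Move a small amount of them to a server in $B_n(\mathbf L^*)\cap U$. The result is still in $X$. By Assumption 1 it leaves $j$ unsaturated, which contradicts $j\notin U$. So the users in $A$ run only on $U$. The other users have $\tilde s_{n,i}>L_i^*$ at their eligible servers in $U$, and have no tasks there.

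Now multiply the levels on $U$, and all tasks of the users in $A$, by a factor slightly above $1$. The capacity constraints on $U$ and the strict inequalities just mentioned still hold. The conditions of Definition 3 for users in $A$ are also preserved. The new pair is therefore admissible, which contradicts the maximality of $\mathbf L^*>0$.

(b) Let $\mathbf x$ satisfy PS-DSF, with levels $\mathbf L$ and routing $\theta$ as in (5). The upper bound follows from $\mathbf L\le\mathbf L^*$ and (2).

For the lower bound, let $\theta^*$ be the routing of an allocation from part (a). Put $t=\max_iL_i^*/L_i$, and let $S$ be the set of maximizers. Let $A$ now be the set of users who have tasks on $S$ under $\mathbf x$. If $n\in A$ runs on $i\in S$, then $x_n^*\ge\phi_n\gamma_{n,i}L_i^*=tx_n$. If also $\theta^*_{n,j}>0$, then
$$\phi_n\gamma_{n,j}L_j^*=x_n^*\ge tx_n\ge t\phi_n\gamma_{n,j}L_j,$$
so $j\in S$. Thus $\theta^*$ sends all of $A$ into $S$.

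Both allocations satisfy (5) with equality. Since $\max_ra_{n,i,r}=\phi_n$,
$$\sum_{i\in S}\frac1{L_i}=\sum_{i\in S}\ell_i(\theta)\le\sum_{n\in A}\phi_n\le\sum_{i\in S}\sum_{r}\sum_na_{n,i,r}\theta^*_{n,i}\le M\sum_{i\in S}\frac1{L_i^*}=\frac Mt\sum_{i\in S}\frac1{L_i}.$$
Hence $t\le M$, and (2) gives $x_n^*\le Mx_n$. ∎

**Proof of Theorem 2.** Write $\mathbf x=\mathbf x(\alpha)$, let $\tilde s_{n,i}$ be its shares, and put $t_n=x_n^*/x_n$.

(a) Apply (1) with a user-optimal allocation $\mathbf y$. Substitute $1/\gamma_{n,i}=\phi_n\tilde s_{n,i}/x_n$, and multiply the inequality of server $i$ by $(L_i^*)^{\alpha-1}$. This gives
$$\sum_n\phi_n\frac{y_{n,i}}{x_n}\left(\frac{L_i^*}{\tilde s_{n,i}}\right)^{\alpha-1}\le\sum_n\phi_n\frac{x_{n,i}}{x_n}\left(\frac{L_i^*}{\tilde s_{n,i}}\right)^{\alpha-1}.$$
The shares of $\mathbf y$ are $t_n\tilde s_{n,i}$. Hence $L_i^*/\tilde s_{n,i}\le t_n$, with equality when $y_{n,i}>0$. Summing over the servers and applying Hölder's inequality, we obtain
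$$\sum_n\phi_nt_n^\alpha\le\sum_n\phi_nt_n^{\alpha-1}\le\Big(\sum_n\phi_nt_n^\alpha\Big)^{1-1/\alpha}\Phi^{1/\alpha}.$$
This proves (4).

(b) Put $\kappa_{m,n}=\min_rd_{m,r}/d_{n,r}>0$. Let $C\ge1$ be the largest value of $\gamma_{n,i}/(\kappa_{m,n}\gamma_{m,i})$ over all $i$ and all $m,n\in\mathcal N_i$.

Suppose that $x_{m,i}>0$, and let $n\ne m$ be eligible for $i$. Server $i$ can feasibly replace its tasks of user $m$ by $\kappa_{m,n}x_{m,i}$ further tasks of user $n$. For this deviation, (1) gives
$$\frac{\kappa_{m,n}}{\gamma_{n,i}\tilde s_{n,i}^{\,\alpha}}\le\frac1{\gamma_{m,i}\tilde s_{m,i}^{\,\alpha}},\qquad\text{so}\qquad\tilde s_{m,i}\le C^{1/\alpha}\tilde s_{n,i}.$$
Let $L_i=\min_n\tilde s_{n,i}$, and let $E$ be the support of $\mathbf x$. Then $(\mathbf x,\mathbf L)$ meets all constraints of $P(E)$, except possibly the equalities on $E$ in (3). These fail by at most $(1-C^{-1/\alpha})x_m=O(1/\alpha)$.

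Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its constraints. There are finitely many sets $E$, so $(\mathbf x,\mathbf L)$ is within $O(1/\alpha)$ of an admissible pair. By (2), $x_n\le x_n^*+O(1/\alpha)$. Part (a) gives the matching lower bound.

Every limit point of $(\mathbf x,\mathbf L)$ is admissible and has totals $x_n^*$. Its levels are the minimum shares for these totals, which equal $L_i^*$ by Lemma 1. Theorem 1(a) completes the proof. ∎

**Proof of Lemma 3.** List the numerators and denominators of the $\gamma_{n,i}$, in lowest terms. While two entries $p,q$ have greatest common divisor $h>1$, replace them by $p/h$, $h$ and $q/h$. Discard entries equal to $1$. Each replacement at least halves the product of the list, so the process takes polynomial time. It ends with pairwise coprime integers $p>1$, and each $\gamma_{n,i}$ has the form $\prod_pp^{e_p}$ with $\sum_p|e_p|\le2b$.

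Compute integers $m_p$ with $|\delta m_p-\ln p|\le\delta$, and put $g_{n,i}=\sum_pe_pm_p$. The error bound follows. In a product that equals $1$, the total exponent of each $p$ is zero by coprimality. This gives the second claim. ∎

**Proof of Lemma 4.** *Construction of $\mathbf k^\circ$.* Form the bipartite graph that joins each user $n$ to the servers in $B_n(\mathbf L^*)$. In each component choose a server $i_0$, and set $k'_{i_0}=\lfloor\delta^{-1}\ln L^*_{i_0}\rfloor$. Extend $\mathbf k'$ over the component by requiring
$$g_{n,i}+k'_i=g_{n,j}+k'_j\qquad\text{for }i,j\in B_n(\mathbf L^*).$$
This is consistent. Around any cycle, the ratios $\gamma_{n,i}/\gamma_{n,j}=L_j^*/L_i^*$ multiply to $1$, so Lemma 3 applies. A simple path between servers has at most $2(K-1)$ edges, so
$$|\delta k'_i-\ln L_i^*|\le\delta+4(K-1)b\delta\le\tau.$$

Consequently $\delta(g_{n,i}+k_i')$ differs from $\ln(\gamma_{n,i}L_i^*)$ by less than $2\tau$. By (B1), two unequal numbers of the latter form differ by at least $\ln(1+2^{-4b})\ge4\tau$. Hence $B_n(\mathbf k')=B_n(\mathbf L^*)$ for every $n$.

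Put $\mathbf k^\circ=\mathbf k'-5Kb\,\mathbf 1$. This shift does not change the sets $B_n$, and
$$\ln L_i^*-2\tau\le\delta k_i^\circ\le\ln L_i^*.\tag{8}$$
Since $2\le L_i^*\le2^b$, we have $1\le k_i^\circ\le H$. By (6), $\Lambda(k_i^\circ)\le L_i^*$. The routing of a user-optimal allocation therefore shows that $\mathbf k^\circ$ is stable.

*Recovery of $\mathbf L^*$.* Let $\mathbf k$ be as in the statement, and let $\theta$ be a routing that shows its stability. Put $L_i=\Lambda(k_i)$ and $x_{n,i}=\phi_n\gamma_{n,i}L_i\theta_{n,i}$. Then $\mathbf x$ is feasible and vanishes off $E$.

By (6) and Lemma 3, $\ln(\gamma_{n,i}L_i)$ is within $3b\delta$ of $\delta(g_{n,i}+k_i)$. Let $Y_n=\phi_n\max_i\gamma_{n,i}L_i$, which is at most $(2e)^b\le6^b$. For $(n,i)\in E$, the number $\phi_n\gamma_{n,i}L_i$ lies in $[e^{-6b\delta}Y_n,Y_n]$. So does $x_n$, which is an average of these numbers. The constraints (3) thus hold up to an error of $6b\delta\,6^b\le2^{-b}$.

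Finally, (6) and (8) give $L_i\ge e^{-2\tau-\delta}L_i^*\ge L_i^*-2^{-b}$. By (B2), some pair in $P(E)$ has levels at least $\mathbf L^*$. By maximality, its levels equal $\mathbf L^*$. ∎

**Proof of Lemma 5.** Let $U$ be self-sufficient with routing $\theta$, and let $\theta'$ be any routing. *Splice* them by using $\theta$ for the users who touch $U$, and $\theta'$ for the rest. The first group uses only $U$, and the second group cannot use $U$. The congestion is therefore at most $1$ on $U$, and outside $U$ it is at most that of $\theta'$.

If $\theta'$ shows that $U'$ is self-sufficient, the splice shows the same for $U\cup U'$. The empty set is self-sufficient, so $U(\mathbf k)$ exists.

To compute it, maintain a set $W\supseteq U(\mathbf k)$, starting from $W=\mathcal K$. Stop if $W$ is empty. Otherwise consider the routings that send every user touching $W$ entirely into $W$. Among these, minimize the largest congestion on $W$. This is a linear program; let $t$ be its value. If $t\le1$, then $W=U(\mathbf k)$.

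Suppose that $t>1$. Some server $i\in W$ has congestion $t$ in every optimal routing. Otherwise, since congestion is convex in the routing, an average of optimal routings would improve on $t$. We find such a server by minimizing the congestion of each server over the optimal routings.

Splicing a routing for $U(\mathbf k)$ with an optimal routing gives an optimal routing with congestion at most $1$ on $U(\mathbf k)$. Hence $i\notin U(\mathbf k)$. Remove $i$ from $W$ and repeat. There are at most $K$ rounds, each with at most $K+1$ linear programs. ∎

**Proof of Lemma 6.** Let $S=\{i:k_i=k_i'+h\}$. For $i\notin S$,
$$F_i(\mathbf k)\le k_i\le k_i'+h-1\le F_i(\mathbf k')+h.$$
For $i\in S$, the claim follows if $U=U(\mathbf k)\cap S$ is self-sufficient at $\mathbf k'$. We now prove this.

Let $\theta$ be a routing for $U(\mathbf k)$ at $\mathbf k$. Suppose that user $n$ touches $U$ at $\mathbf k'$, say $i\in B_n(\mathbf k')\cap U$. For every server $j$ eligible for $n$,
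$$g_{n,j}+k_j\le g_{n,j}+k_j'+h\le g_{n,i}+k_i'+h=g_{n,i}+k_i.$$
So $i\in B_n(\mathbf k)$, and $\theta$ sends $n$ entirely into $U(\mathbf k)$. For $j\in B_n(\mathbf k)$ both inequalities are equalities, so $j\in S\cap B_n(\mathbf k')$. Thus $\theta$ sends $n$ into $U\cap B_n(\mathbf k')$.

At $\mathbf k'$, keep $\theta$ for these users and route the others arbitrarily. The others cannot use $U$, so $\ell_i$ does not increase for $i\in U$. Also $\Lambda(k_i')\le\Lambda(k_i)$ on $S$, because $h\ge0$. The congestion on $U$ is therefore at most $1$. ∎

**Proof of Theorem 3.** (a) Lemma 6 with $h=0$ shows that $\bar F$ is order preserving on $\mathbb R^K_{\ge0}$. For $0\le s\le1$, Lemma 6 with $h=1$ gives
$$\bar F(\mathbf v+s\mathbf 1)-\bar F(\mathbf v)=\int_0^s\big[F(\lfloor\mathbf v+t\mathbf 1\rfloor+\mathbf 1)-F(\lfloor\mathbf v+t\mathbf 1\rfloor)\big]\,dt\le s\mathbf 1.$$
By iteration, the bound holds for all $s\ge0$.

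As in [21], these two facts imply that $\bar F$ is nonexpansive. Indeed, for $s=\|\mathbf v-\mathbf w\|_\infty$ we get $\bar F(\mathbf w)\le\bar F(\mathbf v+s\mathbf 1)\le\bar F(\mathbf v)+s\mathbf 1$, and the same with $\mathbf v$ and $\mathbf w$ exchanged. Hence $f$ is an order-preserving $(1-\beta)$-contraction.

Since $\int_0^1\lfloor v_i+t\rfloor\,dt=v_i$,
$$v_i-\bar F_i(\mathbf v)=\text{measure of }\{t\in[0,1):i\notin U(\lfloor\mathbf v+t\mathbf 1\rfloor)\}.\tag{9}$$
In particular $\bar F(\mathbf v)\le\mathbf v$, so $f$ maps $[0,H]^K$ into itself. The integrand in (7) is piecewise constant with at most $K+1$ pieces. By Lemma 5, $f$ can be evaluated exactly in polynomial time.

(b) The point $\mathbf k^\circ$ of Lemma 4 is stable, so $f(\mathbf k^\circ)\ge\mathbf k^\circ$. The iterates of $f$ from $\mathbf k^\circ$ increase to the unique fixed point of $f$, which is therefore at least $\mathbf k^\circ$. The given point $\mathbf v$ is within $\varepsilon/\beta\le\frac14$ of that fixed point. Thus
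$$\mathbf v\ge\mathbf k^\circ-\tfrac14\mathbf 1.\tag{10}$$

It follows that $f_i(\mathbf v)\ge\frac34-\varepsilon>\beta H$, and so $\bar F_i(\mathbf v)>0$. Hence
$$\bar F_i(\mathbf v)\ge f_i(\mathbf v)-\beta H\ge v_i-\frac1{2K}.$$
By (9), the set of $t\in[0,1)$ for which $\lfloor\mathbf v+t\mathbf 1\rfloor$ is not stable has measure at most $\frac12$. So Step 2 of Algorithm I finds a stable point $\mathbf k$. By (10) and $\frac14\le t<1$, it satisfies $\mathbf k^\circ\le\mathbf k\le H\mathbf 1$.

By Lemma 4, every optimal solution in Step 3 has levels $\mathbf L^*$. By Theorem 1, the output is user-optimal. ∎

**Proof of Theorem 4.** *Normal form.* If the game has $\nu$ vertices, replace each weight $w$ by $(\nu+1)w+1$. Simple cycles of nonnegative weight become positive, and negative ones stay negative. By positional determinacy, the winner is unchanged.

Next reduce all in-degrees and out-degrees to at most two, using binary trees of zero-weight edges. The out-tree of a vertex belongs to the owner of that vertex. Finally, subdivide every edge by a new vertex that carries its weight, and give all other vertices weight zero. Assign every vertex of out-degree one to Max.

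The result is an equivalent game on a bipartite graph with vertex set $V=V_1\cup V_2$ and vertex weights $w_i$. No simple cycle has weight zero.

Let $w_{\max}=\max_i|w_i|$. Choose $0<\zeta\le1/(200|V|w_{\max}^2)$, taking equality for the reduction, and put $\rho_i=1+\zeta w_i$. The bound $|\ln(1+z)-z|\le z^2$ for $|z|\le\frac12$ shows that, for every $S\subseteq V$,
$$\Big|\ln\prod_{i\in S}\rho_i-\zeta\sum_{i\in S}w_i\Big|\le\frac\zeta{200}.$$
Every such product therefore lies in $[1/1.01,\,1.01]$. Along a simple cycle, the product is above $1$ if the weight is positive and below $1$ if it is negative.

*The cluster.* For each vertex $i\in V_r$, create a server with one unit of resource $r$, its *home* resource, and $1/\rho_i$ units of the other resource. Create the following users, each demanding $1$ unit of resource $r$ and $\frac1{10}$ of the other:

- $q_i$ *residents*, eligible only for $i$, where $q_i=4$ at a Max vertex and $q_i=3$ at a Min vertex;
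- one *link user* for each edge $(i,j)$, eligible for $i$ and $j$.

All these users have $\gamma=1$ at server $i$. Since the graph is bipartite, the link user of $(i,j)$ has $\gamma=1/\rho_j$ at server $j$.

*Levels.* Take any PS-DSF allocation, with its routing, and put $p_i=1/L_i$. Each resident of $i$ has total $1/p_i$. Let $\Theta_i$ be the sum of the fractions routed to $i$ by the link users of outgoing edges. Let $\Theta_i'$ be the same sum for incoming edges. Both are at most $2$.

For the home resource and the other resource, the sums in the definition of $\ell_i$ are respectively
$$q_i+\Theta_i+\frac{\Theta_i'}{10\rho_i}\ge3\qquad\text{and}\qquad\frac{\rho_i(q_i+\Theta_i)}{10}+\Theta_i'<3.$$
Saturation in (5) therefore gives
$$q_i+\Theta_i\le p_i\le q_i+\Theta_i+\tfrac14.\tag{11}$$

Call an edge $(i,j)$ *rising* if $p_i\le\rho_jp_j$, and *falling* if $p_i\ge\rho_jp_j$. A user runs only on servers that maximize $\gamma L$. So an edge $(i,j)$ is rising if its link user has tasks on $i$, and falling if that user has tasks on $j$. From (11) we obtain two facts.

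- If $p_i>4.25$, then $\Theta_i>0$ at a Max vertex and $\Theta_i>1$ at a Min vertex. A Max vertex then has a rising outgoing edge, and both outgoing edges of a Min vertex are rising.
- If $p_i<5$, then $\Theta_i<1$ at a Max vertex and $\Theta_i<2$ at a Min vertex. All outgoing edges of a Max vertex are then falling, and a Min vertex has a falling outgoing edge.

*The winner.* Let $o$ be the start vertex, and suppose that $p_o\ge4.3$. Any vertex $j$ reachable from $o$ along rising edges is reachable by a simple such path, so $p_j\ge4.3/1.01>4.25$. By the first fact, Max can keep the whole play on rising edges. A simple cycle of rising edges has $\prod\rho_j\ge1$, and hence positive weight. So Max wins.

Suppose instead that $p_o\le4.9$. Every vertex reachable along falling edges has $p_j\le4.9\cdot1.01<5$. By the second fact, Min can keep the play on falling edges. Every simple cycle of such edges has weight at most $-1$, so Min wins.

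Thus $p_o>4.9$ if Max wins, and $p_o<4.3$ if Min wins. Take a resident of $o$ as the distinguished user. ∎

**Proof of Corollary 3.** Take a directed cycle of even length $K$ in which one vertex has weight $+1$ or $-1$ and all others have weight $0$. This game is already in normal form. Max wins from every vertex in the first case, and Min wins from every vertex in the second.

The two clusters differ only in one capacity, which equals $1/(1\pm\zeta)$. By the preceding proof, every resident has a total below $1/4.9$ in the first cluster and above $1/4.3$ in the second. This holds for all sufficiently small $\zeta>0$. Both clusters tend to the same cluster as $\zeta\to0$, so no selection is continuous there. ∎
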